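# The User Complexity of Private Realizable PAC Learning with Public Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many users are needed for differentially private realizable PAC learning when every user holds $m$ examples and information about the features is public. For classes of VC dimension $d$, error $\alpha$ and privacy parameters $(\varepsilon,\delta)$ with $\delta$ small, we show that the worst-case answer is

$$\frac{\min\{d,\log(1/\delta)\}}{\varepsilon}+\frac{d}{\varepsilon\alpha m}+\frac{d}{(\varepsilon\alpha m)^{2/3}},$$

up to a factor $O(\log(1/\alpha))$. This holds under label privacy, with public unlabeled data, and with a known marginal. It answers a question of Ghazi, Kumar and Manurangsi in these three models, where the best general saving known under approximate privacy was $\sqrt m$. The lower bound holds for halfspaces and for boxes. We prove it by conditioning a random walk among hypotheses on the output of the learner.

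## 1 Introduction

Training data is often collected from people who contribute many examples each. A privacy guarantee for a single example then says little about a person, so it is natural to protect all of a person's examples at once. This is user-level differential privacy.

Call two distributions $P,P'$ *$(\varepsilon,\delta)$-indistinguishable* if $P(A)\le e^\varepsilon P'(A)+\delta$ and $P'(A)\le e^\varepsilon P(A)+\delta$ for all events $A$.

**Definition 1.1** (User-level privacy [1, 2, 3]). A dataset is a tuple $S=(S_1,\dots,S_n)$, where $S_i\in(\mathcal X\times\{0,1\})^m$ belongs to user $i$. Two datasets are *neighbors* if they differ in one $S_i$. An algorithm is *$(\varepsilon,\delta)$-private* if its outputs on any two neighbors are $(\varepsilon,\delta)$-indistinguishable.

We work with realizable PAC learning. There is a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, a target $h^\star\in\mathcal H$ and a marginal distribution $\mathcal D$ on $\mathcal X$. The $nm$ points are drawn i.i.d. from $\mathcal D$ and labeled by $h^\star$. An $(\alpha,\beta)$-learner outputs, with probability at least $1-\beta$, a classifier $g$ with $\operatorname{er}(g):=\Pr_{x\sim\mathcal D}[g(x)\ne h^\star(x)]\le\alpha$. The least $n$ for which a private learner exists is the *user complexity*.

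Ghazi, Kumar and Manurangsi [4] proved that $O(\log(1/\delta)/\varepsilon)$ users suffice for every privately learnable class once $m$ is large enough. They asked for a tight bound on $m$ in terms of $n$ [4, Section 5]. They also pointed out an obstacle for $\delta>0$, namely that even the case $m=1$ was far from understood. This obstacle is absent in three standard models, in which the VC dimension governs the case $m=1$ [5, 6, 7].

- **Known marginal.** The learner is private and may depend on $\mathcal D$.
- **Semi-private learning.** The learner also receives a public unlabeled sample from $\mathcal D$. It must be private for every value of that sample.
- **Label privacy.** Definition 1.1 is only required for neighbors that have the same features.

The trade-off between $n$ and $m$ has been open in these models as well. The best upper bounds we know of come from running the algorithms of Ghazi et al. [8, Theorem 4 and Corollary 3] on a public cover of $\mathcal H$. They are

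$$\widetilde O\left(\frac d\varepsilon+\frac d{\varepsilon\alpha m}\right)\qquad\text{and}\qquad\widetilde O\left(\frac{\log(1/\delta)}\varepsilon+\frac{d\log^{3/2}(1/\delta)}{\varepsilon^2\alpha\sqrt m}\right).$$

The saving of $\sqrt m$ in the second bound is optimal for mean estimation, stochastic convex optimization and distribution learning [3, 8, 9]. One might therefore expect it to be optimal here too.

### 1.1 Main Results

We show that the correct saving is $m^{2/3}$. Our lower bound applies even to learners that know the marginal and protect only the labels. It therefore covers all three models, with any amount of unlabeled data.

**Theorem 1.2** (User Complexity Lower Bound). *Let $d\ge2$, and let $\mathcal H$ be the class of halfspaces or the class of axis-aligned boxes in $\mathbb R^d$. Let $n,m\ge1$, $0<\alpha\le1/320$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/(100n)$. Suppose that for every marginal $\mathcal D$ there is an $(\varepsilon,\delta)$-label-private $(\alpha,1/3)$-learner for $\mathcal H$ under $\mathcal D$ that uses $n$ users with $m$ examples each. Then*

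$$n=\Omega\left(\frac{\min\{d,\log(1/\delta)\}}{\varepsilon}+\frac{d}{\varepsilon\alpha m}+\frac{d}{(\varepsilon\alpha m)^{2/3}}\right).$$

Both classes have VC dimension $\Theta(d)$, and the learner may be improper. The third term is the new one. The next theorem attains the bound for every class.

**Theorem 1.3** (User Complexity Upper Bound). *There is a universal constant $C$ such that the following holds. Let $\mathcal H$ have VC dimension $d\ge1$, let $\alpha,\varepsilon\in(0,1]$, $\beta\in(0,1/3]$ and $\delta\in[0,1)$, and put $\Delta=d\log(e/\alpha)+\log(1/\beta)$. If*

$$n\ge C\left(\frac{\min\{\Delta,\log(1/(\delta\beta))\}}{\varepsilon}+\frac{\Delta}{\varepsilon\alpha m}+\frac{d^{1/3}\Delta^{2/3}}{(\varepsilon\alpha m)^{2/3}}\right),\tag{1}$$

*then $\mathcal H$ has a proper $(\varepsilon,\delta)$-semi-private $(\alpha,\beta)$-learner that uses $n$ users with $m$ examples each and at most $nm$ public unlabeled examples.*

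A learner that knows $\mathcal D$ can draw the unlabeled examples itself. A label-private learner can take them from $n$ further users, whose labels it ignores. The two theorems thus determine the worst-case user complexity in all three models up to a factor $O(\log(1/\alpha))$, for $\beta=1/3$ and parameters as in Theorem 1.2. For constant $\alpha$ they match up to a constant.

To read the bound, fix $\alpha$ and $\varepsilon$ and ignore $\log(1/\delta)$. The user complexity is then $d/m^{2/3}$ for $1\le m\le d^{3/2}$. In particular, the minimal number of users is reached at $m\approx d^{3/2}$, while the earlier general bounds need $m\approx d^2$.

**Open Problems.** Our learner uses about as many public examples as private ones, and we do not know whether fewer suffice. In particular, Theorem 1.3 does not address learners with no public information. Our learner is also not computationally efficient. Finally, it remains to determine the exact powers of $\log(1/\alpha)$.

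### 1.2 Further Related Work

Li, Wang and Ye [10] study user-level agnostic learning under pure privacy. Private learning with $m=1$ and no public information has advanced considerably since [4]; see for instance [11, 12].

The closest lower bound is due to Larsen, Mathiasen, Pabbaraju and Svendsen [13]. They prove that *replicable* learning of a product of $d$ interval classes under the uniform marginal takes $\widetilde\Theta(d^{3/2}/\alpha)$ examples. For constant $\alpha$ and $\varepsilon$, the quadratic conversion from privacy to replicability [14] turns this into $n=\widetilde\Omega(d^{3/4}/\sqrt m)$ in the known-marginal model. At $m=d$, earlier results thus place the user complexity between roughly $d^{1/4}$ and $d^{1/2}$, and we show that it is $d^{1/3}$.

Our lower bound uses two techniques from [13]: a product of threshold-like problems, and a random step to a nearby hypothesis that preserves observed labels. It also uses a change of measure in the style of Donsker and Varadhan [15].

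Our upper bound uses the public cover of [6, 7] and the exponential mechanism [16]. Its score is the difference estimator from survey sampling [17], which also underlies prediction-powered inference [18]. Its private sampler combines monotonization over subsets of users [19, 20] with a propose-test-release step [21], in a form similar to that of [22]. Testing for stability under the deletion of users is also central to [8].

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. For a nonnegative function $w$ on a finite set, $w(A)=\sum_{g\in A}w(g)$ and $|w|$ is its total mass. The distance between two datasets is the number of users on which they differ. Constants hidden in asymptotic notation are universal. We make the usual measurability assumptions.

## 2 Technical Overview

This section explains where the exponent $2/3$ comes from. We suppress constants and logarithms.

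### 2.1 Lower Bound

Lower bounds for approximate privacy usually rely on fingerprinting [23], which resamples one user's data given the unknown parameter. Under label privacy the features are fixed and the target determines the labels, so nothing is left to resample. We resample the target instead.

The instance has about $d$ independent blocks, each with an unknown threshold. Every block receives about $k=\alpha nm/d$ points.

**Step 1.** We fix the features and define a random walk on targets. A move selects a user and lets every threshold step across an adjacent point of that user. Many thresholds may change at once, but the labels of all other users stay the same.

**Step 2.** A random move changes a given threshold with probability about $1/n$. After $T\approx nk^2$ moves, a typical threshold has therefore forgotten its position. The blocks are independent once the sequence of moves is fixed, so the walk ends near its start with probability $e^{-\Omega(d)}$.

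**Step 3.** We run the same moves conditioned on the output of the learner. By accuracy, this walk ends near its start with constant probability. By privacy, conditioning costs only $O(\varepsilon^2)$ in relative entropy per move. Hence $T\varepsilon^2\gtrsim d$, which rearranges to $n^3\gtrsim d^3/(\varepsilon\alpha m)^2$.

Very short gaps between sample points slow down the walk in Step 2. To avoid losing a logarithm, we give each block two coordinates and let the walk use whichever is locally better spaced.

### 2.2 Upper Bound

Let $L(g)$ be the number of mistakes that $g$ makes on $N\approx nm$ public points. We would like to sample $g$ from a cover with probability proportional to $e^{-\eta L(g)}$. This is accurate when $\eta\alpha N\gtrsim d$.

The public points are unlabeled, so $L$ has to be estimated. Given any set $I$ of $n/2$ users, we train a non-private predictor on half of $I$ and label the public points with it. We then use the other half of $I$ to remove the bias. For $n\le d$ the predictor has error about $d/N$, so the estimation error is a centered sum with only about $d$ nonzero terms. For a typical $g$, it is therefore at most about $\sqrt{dn}$ for all of the at most $2^n$ sets $I$ at once.

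We show that one can sample privately as soon as the weights obtained from the different sets $I$ agree, in total mass, up to a factor $e^{c\varepsilon n}$. This allows $\eta\approx\varepsilon\sqrt{n/d}$. The accuracy condition becomes $n^{3/2}\gtrsim d^{3/2}/(\varepsilon\alpha m)$, as in the lower bound.

## 3 Proof of the Lower Bound

We now prove Theorem 1.2. Its first two terms follow from standard arguments, given in Lemma A.1. If $\varepsilon\alpha m<1$, the second term dominates the third. We therefore assume $\varepsilon\alpha m\ge1$ and show that $n=\Omega(d/(\varepsilon\alpha m)^{2/3})$.

**The instance.** Put

$$q=\lfloor d/2\rfloor,\qquad p=320\alpha,\qquad k=\max\{320,\lceil pnm/q\rceil\}.$$

For $j\in[q]$ and $v\in(0,1]^2$, let $(j,v)$ denote the point of $\mathbb R^d$ that equals $v$ in coordinates $2j-1,2j$ and is zero elsewhere. These points form *block* $j$. The intervals $J_s=((s-1)/k,s/k]$ for $s\in[k]$ are called *cells*.

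The marginal $\mathcal D$ returns the origin with probability $1-p$. Otherwise it picks $j\in[q]$, $s\in[k]$ and $v\in J_s\times J_s$ uniformly, and returns $(j,v)$.

The target is given by independent uniform vectors $\theta\in(0,1]^q$ and $b\in\{1,2\}^q$. It labels the origin by $1$, and

$$h^\star(j,v)=\mathbf 1\{v_{b_j}\le\theta_j\}.$$

The halfspace $\sum_jz_{2j-2+b_j}/\theta_j\le1$ realizes these labels. So does the box with side $[0,\theta_j]$ in each coordinate $2j-2+b_j$ and side $[0,1]$ in the other coordinates.

Fix a learner for $\mathcal D$. From its output $g$ we compute

$$\hat\theta_j=\Pr_{x\sim\mathcal D}[g(x)=1\mid x\text{ is in block }j],\qquad o_j=\lceil k\hat\theta_j\rceil.$$

Let $c_j=\lceil k\theta_j\rceil$. The target is positive on a fraction $\theta_j$ of block $j$, so $\operatorname{er}(g)\ge(p/q)\|\hat\theta-\theta\|_1$. Thus $\operatorname{er}(g)\le\alpha$ implies

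$$\|o-c\|_1\le kq/320+q\le kq/160.\tag{2}$$

**States and routes.** Condition on the $nm$ features. Almost surely, their nonzero coordinates are distinct and are not multiples of $1/k$. For a block $j$ and an axis $a\in\{1,2\}$, cut $(0,1]$ at the multiples of $1/k$ and at $v_a$ for every sample point $(j,v)$. Call the resulting intervals the *gaps* of axis $a$.

The *state* of block $j$ is $\omega_j=(b_j,G)$, where $G$ is the gap of axis $b_j$ that contains $\theta_j$. It has probability $|G|/2$. The state $\omega=(\omega_1,\dots,\omega_q)$ has a product distribution $\pi$ on a finite set. It determines all labels in the dataset, and it determines the vector $c$, which we write as $c(\omega)$.

Let $\rho_{j,s,a}$ be the sum of $1/|G|$ over the gaps $G\subseteq J_s$ of axis $a$ in block $j$. In each cell, select an axis that minimizes this sum. The gaps of the selected axes tile $(0,1]$. Listed from left to right, together with their axes, they form the *route* of block $j$. The *resistance* of the route is

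$$R_j=\sum_{s=1}^k\min\{\rho_{j,s,1},\rho_{j,s,2}\}.$$

**Lemma 3.1.** *There is a choice of features for which $\sum_jR_j\le240qk^2$ and for which $\|o-c(\omega)\|_1\le kq/160$ holds with conditional probability at least $3/5$.*

We fix such features from now on.

**Moves.** Number the states on the route of block $j$ as $0,1,2,\dots$, and let edge $\ell$ join states $\ell-1$ and $\ell$. If the two gaps lie in the same cell, the two states disagree on exactly one sample point. We assign the edge to the user who holds that point. If the gaps meet at a cell boundary, the states agree on all sample points, and we assign the edge to user $1$.

There is one *move* for each pair $(i,\chi)\in[n]\times\{0,1\}$. In each block, the edges $\ell\equiv\chi\pmod2$ assigned to user $i$ form a matching. This matching partitions the states of the block into pairs and singletons. Take the product of these partitions over the blocks, and write $[\omega]$ for the part that contains $\omega$. The move replaces $\omega$ by a sample from $\pi(\cdot\mid[\omega])$.

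Every move preserves $\pi$ and acts independently on the blocks. Two states in the same part give datasets that differ only in the labels of user $i$.

A sequence of $T$ moves defines a walk $\omega^0,\dots,\omega^T$ with $\omega^0\sim\pi$. We say that the walk *returns* if $\|c(\omega^T)-c(\omega^0)\|_1\le kq/80$.

**Lemma 3.2.** *For $T=480nk^2$, there is a sequence of $T$ moves whose walk returns with probability at most $e^{-q/3200}$.*

**Lemma 3.3.** *For every $T$ and every sequence of $T$ moves, the walk returns with probability at least $e^{-6-42T\varepsilon^2}$.*

The three lemmas are proved in the subsections below. Together they give

$$q/3200\le6+20160\,nk^2\varepsilon^2.$$

If $q<38400$, then $d/(\varepsilon\alpha m)^{2/3}=O(1)$ and there is nothing to prove. Otherwise $nk^2\varepsilon^2=\Omega(q)$. If $k=320$, this gives $n=\Omega(d)$, which suffices because $\varepsilon\alpha m\ge1$. If $k>320$, then $k\le640\alpha nm/q$, and we obtain $n^3(\varepsilon\alpha m)^2=\Omega(q^3)$. This proves Theorem 1.2.

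### 3.1 Choosing the Features

*Proof of Lemma 3.1.* Fix a block $j$ and a cell $s$, and let $r$ be the number of sample points in it. Then $r$ is binomial with mean $pnm/(qk)\le1$. Its factorial moments are at most $1$, so $\mathbb E[(r+1)^3]\le15$.

Condition on $r$. On each axis there are $r+1$ gaps in the cell, and each satisfies $\Pr[k|G|\le z]\le(r+1)z$ for all $z>0$. If $\rho_{j,s,a}>ky$, then some gap has $k|G|<(r+1)/y$. A union bound gives

$$\Pr[\rho_{j,s,a}>ky\mid r]\le(r+1)^3/y.$$

The two axes are independent given $r$. Hence

$$\mathbb E\left[\min_a\rho_{j,s,a}\,\middle|\,r\right]\le k\int_0^\infty\min\left\{1,\frac{(r+1)^6}{y^2}\right\}dy=2k(r+1)^3.$$

It follows that $\mathbb E[R_j]\le30k^2$. By Markov's inequality, the first requirement fails with probability at most $1/8$.

The learner fails with probability at most $1/3$. By (2) and Markov's inequality, the second requirement fails with probability at most $(1/3)/(2/5)=5/6$ over the features. Since $1/8+5/6<1$, some choice meets both. ∎

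### 3.2 The Walk Escapes

*Proof of Lemma 3.2.* Choose the $T$ moves independently and uniformly among the $2n$ possibilities. At least $q/2$ blocks have $R_j\le480k^2$. Fix one of them.

The block starts on its route with probability $1/2$, and we condition on this. It then performs a stationary Markov chain on the route, in which state $\ell$ has probability $g_\ell$, the length of its gap. The transition operator $P$ is an average of $2n$ conditional expectations, so it is self-adjoint and positive semidefinite in $L^2(g)$. Each edge is used by exactly one move. Therefore, for every function $F$ on the route,

$$\langle F,F-PF\rangle=\frac1{2n}\sum_\ell\frac{g_{\ell-1}g_\ell}{g_{\ell-1}+g_\ell}\bigl(F(\ell)-F(\ell-1)\bigr)^2.$$

A variance is at most a quarter of the squared range. By Cauchy–Schwarz,

$$\begin{aligned}\operatorname{Var}(F)&\le\frac14\left(\sum_\ell|F(\ell)-F(\ell-1)|\right)^2\\&\le\frac14\sum_\ell\left(\frac1{g_{\ell-1}}+\frac1{g_\ell}\right)\cdot2n\langle F,F-PF\rangle\le nR_j\langle F,F-PF\rangle.\end{aligned}$$

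On functions of mean zero, the eigenvalues of $P$ thus lie in $[0,1-1/(nR_j)]$. Since $T\ge nR_j$, those of $P^T$ are at most $1/e$.

Take $F=c_j/k$, which is uniform on $\{1/k,\dots,1\}$. Its differences are at most $1$ in absolute value, so

$$\mathbb E\bigl|F(\omega_j^T)-F(\omega_j^0)\bigr|\ge\mathbb E\bigl(F(\omega_j^T)-F(\omega_j^0)\bigr)^2\ge2\left(1-\frac1e\right)\frac{1-k^{-2}}{12}\ge\frac1{10}.$$

Remove the conditioning and sum over the blocks. This shows that $Z=\|c(\omega^T)-c(\omega^0)\|_1/k$ has mean at least $q/40$.

Fix a sequence of moves for which the conditional mean of $Z$ is at least $q/40$. For this sequence, $Z$ is a sum of $q$ independent variables in $[0,1]$. Hoeffding's inequality gives $\Pr[Z\le q/80]\le e^{-q/3200}$. ∎

### 3.3 Privacy Makes the Walk Return

Let $Q$ be the joint distribution of $(\omega,o)$. Under approximate privacy a few pairs may have a very large privacy loss, so we first remove them.

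Consider a move with parts $[\omega]$. Let $\bar Q$ be the distribution obtained by drawing $\omega\sim\pi$ and running the learner on a fresh state from $\pi(\cdot\mid[\omega])$. By label privacy and averaging, $Q$ and $\bar Q$ are $(\varepsilon,\delta)$-indistinguishable. The support of $\bar Q$ contains that of $Q$. On it, define

$$\Lambda(\omega,o)=\frac{Q(\omega,o)}{\bar Q(\omega,o)}=\frac{Q(\omega\mid[\omega],o)}{\pi(\omega\mid[\omega])},$$

and put $\Lambda=1$ elsewhere. We have

$$Q(\Lambda>6)\le e\,\bar Q(\Lambda>6)+\delta\le\tfrac e6\,Q(\Lambda>6)+\delta,$$

so $Q(\Lambda>6)\le2\delta$. Let $E$ be the set of pairs on which $\Lambda\le6$ for all $2n$ moves. Then

$$\zeta:=Q(E^c)\le4n\delta\le\varepsilon^2/25.$$

Let $Q'=Q(\cdot\mid E)$.

**Lemma 3.4** (Cost of one move). *For every move,*

$$\kappa:=\mathbb E_{Q'}\left[\log\frac{Q'(\omega\mid[\omega],o)}{\pi(\omega\mid[\omega])}\right]\le7\varepsilon^2.$$

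We first show how this gives Lemma 3.3.

*Proof of Lemma 3.3.* We compare two distributions of $(o,\omega^0,\dots,\omega^T)$. Brackets around $\omega^{t-1}$ refer to the partition of the $t$-th move.

- Under $W$, draw $(\omega^0,o)\sim Q$ and then $\omega^t\sim\pi(\cdot\mid[\omega^{t-1}])$. The states form the walk in the statement.
- Under $W'$, draw $(\omega^0,o)\sim Q'$ and then $\omega^t\sim Q'(\cdot\mid[\omega^{t-1}],o)$.

Under $W'$, every pair $(\omega^t,o)$ has distribution $Q'$. The chain rule and Lemma 3.4 give

$$\operatorname{KL}(W'\|W)\le\log\frac1{1-\zeta}+7T\varepsilon^2.$$

By Lemma 3.1, the event $\|o-c(\omega)\|_1>kq/160$ has probability at most $(2/5)/(1-\zeta)\le5/12$ under $Q'$. Apply this to both $\omega^0$ and $\omega^T$. The triangle inequality shows that $W'(\text{return})\ge1/6$. By data processing,

$$\frac16\log\frac1{W(\text{return})}\le\operatorname{KL}(W'\|W)+\log2\le1+7T\varepsilon^2.\qquad∎$$

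*Proof of Lemma 3.4.* Put $\psi=Q(E\mid[\omega],o)$. On $E$ we have $Q'(\omega\mid[\omega],o)=Q(\omega\mid[\omega],o)/\psi$. Hence

$$(1-\zeta)\kappa=\mathbb E_{\bar Q}[\mathbf 1_E\Lambda\log\Lambda]+\mathbb E_Q[\psi\log(1/\psi)].$$

The second term is at most $\mathbb E_Q[1-\psi]=\zeta$. For the first term we use $\Lambda\log\Lambda\le(\Lambda-1)+(\Lambda-1)^2$. The linear part contributes

$$\mathbb E_{\bar Q}[\mathbf 1_E(\Lambda-1)]=Q(E)-\bar Q(E)\le\bar Q(E^c)\le e\zeta+\delta.$$

For the quadratic part, let $r=(\Lambda-e^\varepsilon)_++(e^{-\varepsilon}-\Lambda)_+$. Indistinguishability gives $\mathbb E_{\bar Q}[r]\le2\delta$. On $E$ we have $r\le5$, and so

$$(\Lambda-1)^2\le2(e^\varepsilon-1)^2+2r^2\le6\varepsilon^2+10r.$$

Altogether, $(1-\zeta)\kappa\le6\varepsilon^2+21\delta+4\zeta\le6.4\varepsilon^2$. The claim follows from $\zeta\le1/25$. ∎

## 4 Proof of the Upper Bound

We now prove Theorem 1.3. We use two results on non-private learning from $N\ge d$ realizable i.i.d. examples. For every $\beta'\in(0,1)$, each of the following holds with probability at least $1-\beta'$.

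- Every consistent $h\in\mathcal H$ has $\operatorname{er}(h)\le\frac2N\bigl(d\log_2(2eN/d)+\log_2(2/\beta')\bigr)$ [24].
- Hanneke's learner outputs $f$ with $\operatorname{er}(f)\le C_0(d+\log(1/\beta'))/N$, where $C_0$ is universal [25, Theorem 2].

Hanneke's learner is deterministic. We let it output a fixed classifier on inputs that are not realizable.

Take a public sample $V$ of size $O(\Delta/\alpha)$. Let $\mathcal C\subseteq\mathcal H$ contain one hypothesis for each labeling of $V$ by $\mathcal H$. By the Sauer–Shelah lemma, $\log|\mathcal C|=O(\Delta)$. By the first result above, with probability at least $1-\beta/8$ some $g^\star\in\mathcal C$ has $\operatorname{er}(g^\star)\le\alpha/8$. We fix such a $V$ when arguing correctness, while privacy will hold for every $V$. Let $B=\{g\in\mathcal C:\operatorname{er}(g)>\alpha\}$.

When there are many users, pure privacy is enough. This case is essentially [8, Theorem 4], and Appendix A contains a short proof.

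**Lemma 4.1.** *There is a universal constant $C_2$ such that, if $\varepsilon n\min\{1,\alpha m\}\ge C_2\Delta$, then an $(\varepsilon,0)$-private algorithm outputs an element of $\mathcal C\setminus B$ with probability at least $1-\beta/2$.*

We choose $C$ much larger than $C_2$. By (1), Lemma 4.1 settles the case $\varepsilon n\ge C_2\Delta$. In the remaining case, the minimum in (1) cannot be $\Delta$, so

$$C\log\frac1{\delta\beta}\le\varepsilon n<C_2\Delta.\tag{3}$$

After discarding at most seven users and adjusting $C$, we may assume that $8$ divides $n$.

Let $N=nm/4$, and let $U=(u_1,\dots,u_N)$ be a second public sample. By (1), $|V|+|U|\le nm$. Throughout, $I$ ranges over the subsets of $[n]$ of size $n/2$. Split $I$ into its first half $I_1$ and its second half $I_2$. The datasets $S_{I_1}$ and $S_{I_2}$ of these users contain $N$ examples each. Let $f_I$ be the output of Hanneke's learner on $S_{I_1}$. For $g\in\mathcal C$, define

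$$L_I(g)=\sum_{\ell=1}^N\mathbf 1\{g(u_\ell)\ne f_I(u_\ell)\}+\sum_{(x,y)\in S_{I_2}}\bigl(\mathbf 1\{g(x)\ne y\}-\mathbf 1\{g(x)\ne f_I(x)\}\bigr).$$

Finally, put

$$C_1=3+12C_0,\qquad\lambda=\sqrt{\frac n{n+d}},\qquad\eta=\frac{\varepsilon\lambda}{48C_1},\qquad w_I(g)=e^{-\eta L_I(g)}.$$

Our learner passes these weights to the sampler in the next lemma. If the sampler returns $\perp$, the learner outputs a fixed member of $\mathcal H$.

**Lemma 4.2** (Private sampling). *Suppose that each $w_I:\mathcal C\to(0,\infty)$ depends on the dataset only through the users in $I$. Let $\overline w=\max_Iw_I$ and $\underline w=\min_Iw_I$ pointwise. There is an $(\varepsilon,2e^{-\varepsilon n/48})$-private algorithm with the following guarantee. On every dataset with $|\overline w|\le e^{\varepsilon n/24}|\underline w|$, it returns $\perp$ with probability at most $e^{-\varepsilon n/48}$, and it returns each $g\in\mathcal C$ with probability at most $\overline w(g)/|\underline w|$.*

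**Privacy.** For every value of $V$ and $U$, the weight $w_I$ depends only on the users in $I$. By Lemma 4.2 and (3), the learner is $(\varepsilon,\delta)$-private.

**Correctness.** We compare the scores with an ideal score, which the learner cannot compute. Define

$$L(g)=\sum_{\ell=1}^N\mathbf 1\{g(u_\ell)\ne h^\star(u_\ell)\},\qquad\gamma(g)=\frac{e^{-\eta L(g)}}{Z},\qquad\Xi(g)=\max_I|L_I(g)-L(g)|,$$

where $Z$ normalizes $\gamma$ to a distribution on $\mathcal C$.

**Lemma 4.3** (All scores agree). *With probability at least $1-2e^{-n}$ over $S$ and $U$, we have $\mathbb E_{g\sim\gamma}[e^{\lambda\Xi(g)}]\le e^{C_1n}$.*

Assume that this event holds. Since $2\eta\le\lambda$, Jensen's inequality gives

$$Y:=\mathbb E_\gamma[e^{2\eta\Xi}]\le e^{2\eta C_1n/\lambda}=e^{\varepsilon n/24}.$$

For $A\subseteq\mathcal C$, Cauchy–Schwarz gives $\overline w(A)\le Z\,\mathbb E_\gamma[\mathbf 1_Ae^{\eta\Xi}]\le Z\sqrt{\gamma(A)Y}$. Jensen's inequality gives $|\underline w|\ge Z\,\mathbb E_\gamma[e^{-\eta\Xi}]\ge Z/\sqrt Y$. Therefore

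$$\frac{\overline w(A)}{|\underline w|}\le e^{\varepsilon n/24}\sqrt{\gamma(A)}.\tag{4}$$

Taking $A=\mathcal C$ verifies the condition of Lemma 4.2.

Next we bound $\gamma(B)$. By Chernoff bounds, $L(g^\star)\le\alpha N/4$ and $L(g)\ge\alpha N/2$ for all $g\in B$, except with probability $|\mathcal C|e^{-\alpha N/24}\le\beta/8$. In that case $\gamma(B)\le|\mathcal C|e^{-\eta\alpha N/4}$. The last two terms of (1) give

$$\eta\alpha N\ge\frac{\varepsilon\alpha m}{300C_1}\min\left\{n,\frac{n^{3/2}}{\sqrt d}\right\}\ge\frac{C\Delta}{300C_1}.$$

By (3), (4) and Lemma 4.2, the sampler returns an element of $B$ with probability at most

$$\exp\left(\frac{C_2\Delta}{24}+\frac{\log|\mathcal C|}2-\frac{C\Delta}{2400C_1}\right)\le\frac\beta8,$$

provided that $C$ is large enough. The total failure probability is at most $3\beta/8+2e^{-n}+e^{-\varepsilon n/48}$, which is at most $\beta$ by (3). It remains to prove Lemmas 4.3 and 4.2.

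**Bounding the Estimation Error.** The distribution $\gamma$ depends on $U$, so a hypothesis drawn from it is not independent of the points on which it is scored. The proof shows that this dependence is weak.

*Proof of Lemma 4.3.* Let $\sigma=2C_0(d+n)/N$. Apply Hanneke's bound with $\beta'=e^{-2n}$ and take a union bound over $I$. The event $\mathcal E$ that $\operatorname{er}(f_I)\le\sigma$ for all $I$ has probability at least $1-e^{-n}$.

Given $U$, draw $G\sim\gamma$. The pair $(U,G)$ is independent of $S$. Fix $I$ and $t\in\{-\lambda,\lambda\}$. Condition on $G=g$ and on a value of $S_{I_1}$ for which $\operatorname{er}(f_I)\le\sigma$. Define

$$\phi(x)=\mathbf 1\{g(x)\ne h^\star(x)\}-\mathbf 1\{g(x)\ne f_I(x)\},\qquad\bar\phi=\mathbb E_{\mathcal D}[\phi].$$

The function $\phi$ takes values in $\{-1,0,1\}$ and satisfies $\mathbb E_{\mathcal D}|\phi|=\operatorname{er}(f_I)\le\sigma$. Moreover,

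$$L_I(g)-L(g)=\sum_{(x,y)\in S_{I_2}}\phi(x)-\sum_{\ell=1}^N\phi(u_\ell).$$

Under the conditioning, the points of $S_{I_2}$ are still i.i.d. from $\mathcal D$ and independent of $U$. Since $e^z\le1+z+z^2$ for $|z|\le1$, each of them satisfies

$$\mathbb E[e^{t\phi(x)}]\le\exp(t\bar\phi+\lambda^2\sigma).\tag{5}$$

The conditional distribution of $U$ has a density with respect to $\mathcal D^N$ that is proportional to $\gamma(g)$, viewed as a function of $U$. Changing one public point changes every value of $L$ by at most $1$. It therefore changes $\gamma(g)$ by a factor of at most $e^{2\eta}$. Integrating out $u_{\ell+1},\dots,u_N$ preserves this property. So given $u_1,\dots,u_{\ell-1}$ as well, the point $u_\ell$ has a density $\varrho$ with respect to $\mathcal D$ that takes values in $[e^{-2\eta},e^{2\eta}]$. In particular, $|\varrho-1|\le2\lambda$. Using $|e^{-t\phi}-1|\le2\lambda|\phi|$, we get

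$$\mathbb E_{\mathcal D}[\varrho e^{-t\phi}]=\mathbb E_{\mathcal D}[e^{-t\phi}]+\mathbb E_{\mathcal D}[(\varrho-1)(e^{-t\phi}-1)]\le\exp(-t\bar\phi+5\lambda^2\sigma).\tag{6}$$

Apply (5) to the $N$ private points, and apply (6) successively to $u_N,\dots,u_1$. The terms $t\bar\phi$ cancel. The conditional expectation of $e^{t(L_I(g)-L(g))}$ is thus at most $e^{6N\lambda^2\sigma}=e^{12C_0n}$.

Remove the conditioning, and sum over $I$ and the two signs of $t$. This gives

$$\mathbb E_{S,U}\Bigl[\mathbf 1_{\mathcal E}\,\mathbb E_{g\sim\gamma}[e^{\lambda\Xi(g)}]\Bigr]\le2^{n+1}e^{12C_0n}\le e^{(C_1-1)n}.$$

Markov's inequality completes the proof. ∎

**Constructing the Sampler.** We interpolate between $\underline w$ and $\overline w$ by a sequence of measures that shifts by at most one step when a user changes.

*Proof of Lemma 4.2.* Put $K=n/8$, $\varepsilon_0=\varepsilon/3$ and $\delta_0=e^{-\varepsilon_0K}=e^{-\varepsilon n/24}$. A superscript indicates the dataset. For $0\le r\le4K$, define

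$$\mu_r^S(g)=\max_{R\subseteq[n],\,|R|\le r}\ \ \min_{I:\,I\cap R=\emptyset}w_I^S(g).$$

Then $\underline w^S=\mu_0^S\le\mu_1^S\le\dots\le\mu_{4K}^S\le\overline w^S$. Suppose that $S$ and $S'$ differ only in user $i$. Adding $i$ to $R$ can only increase the inner minimum, and it makes the minimum the same for both datasets. Hence

$$\mu_r^S\le\mu_{r+1}^{S'}\qquad\text{for }r<4K.\tag{7}$$

Let $\nu^S=\sum_{r=0}^{3K}e^{-\varepsilon_0r}\mu_r^S$ and $P^S=\nu^S/|\nu^S|$. Every $\mu_r^S$ lies between $\underline w^S$ and $\overline w^S$, so $P^S(g)\le\overline w^S(g)/|\underline w^S|$. By (7), neighbors satisfy

$$\nu^S\le e^{\varepsilon_0}\nu^{S'}+e^{-3\varepsilon_0K}\mu_{3K}^S.\tag{8}$$

Call $S$ *safe* if $e^{-3\varepsilon_0K}|\mu_{3K}^S|\le\delta_0|\nu^S|$. Let $\tau(S)$ be the distance from $S$ to the nearest unsafe dataset, or $n$ if there is none. The sampler adds Laplace noise of scale $1/\varepsilon_0$ to $\tau(S)$. If the result exceeds $K/2$, it returns a sample from $P^S$. Otherwise it returns $\perp$.

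For privacy, first let $S$ and $S'$ be neighbors that are both safe. Exchanging their roles in (8) gives $(1-\delta_0)|\nu^{S'}|\le e^{\varepsilon_0}|\nu^S|$. Together with (8), this yields $(1-\delta_0)P^S(A)\le e^{2\varepsilon_0}P^{S'}(A)+\delta_0$ for every $A\subseteq\mathcal C$. Thus

$$P^S(A)\le e^{2\varepsilon_0}P^{S'}(A)+2\delta_0.$$

The test is $(\varepsilon_0,0)$-private, because $\tau$ changes by at most $1$ between neighbors. The two outputs are therefore $(\varepsilon,2\delta_0)$-indistinguishable.

If instead one of the neighbors is unsafe, then both have $\tau\le1$. Each passes the test with probability at most $\frac12e^{-\varepsilon_0(K/2-1)}\le e^{-\varepsilon n/48}$. The two outputs are then within this total variation distance. This proves the privacy claim.

Finally, suppose that $|\overline w^S|\le e^{\varepsilon_0K}|\underline w^S|$, and let $S'$ be at distance at most $K$ from $S$. Repeated use of (7) gives

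$$|\mu_{3K}^{S'}|\le|\mu_{4K}^S|\le e^{\varepsilon_0K}|\mu_0^S|\le e^{\varepsilon_0K}|\mu_K^{S'}|\le e^{2\varepsilon_0K}|\nu^{S'}|.$$

So $S'$ is safe. Hence $\tau(S)\ge K$, and the sampler returns $\perp$ with probability at most $e^{-\varepsilon_0K/2}=e^{-\varepsilon n/48}$. ∎

## A Deferred Proofs

The arguments in this appendix are standard, and we include them to keep the paper self-contained. The first lemma uses Assouad's method and a packing argument; compare [4].

**Lemma A.1.** *Under the assumptions of Theorem 1.2, $n=\Omega(d/(\varepsilon\alpha m))$ and $n=\Omega(\min\{d,\log(1/\delta)\}/\varepsilon)$.*

*Proof.* Both classes realize every labeling $y\in\{0,1\}^d$ of the unit vectors $e_1,\dots,e_d$ while labeling the origin by $1$. Choose $y$ uniformly.

For the first bound, put mass $320\alpha/d$ on each $e_j$ and the rest on the origin. A successful output mislabels at most $d/320$ unit vectors. The expected fraction of mislabeled unit vectors is therefore at most $1/3+1/320$.

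Now condition on the features and on all bits of $y$ except $y_j$. If $e_j$ occurs $r_j$ times, then flipping $y_j$ affects at most $r_j$ users. Each of them changes the output distribution by at most $e^\varepsilon-1+\delta\le2\varepsilon$ in total variation. So $e_j$ is mislabeled with probability at least

$$\tfrac12-\varepsilon\,\mathbb E[r_j]=\tfrac12-320\varepsilon\alpha nm/d.$$

Comparing the two estimates gives the first bound.

For the second bound, let the marginal be uniform on $e_1,\dots,e_d$, and put $\mu=\min\{d,\log(1/\delta)\}\ge2$. If all labels in the dataset are replaced by $1$, the output is independent of $y$. By Hoeffding's inequality, it then has error at most $1/320$ with probability at most $e^{-0.49d}$. Group privacy over the $n$ users, together with $\delta/\varepsilon\le\sqrt\delta/10$, gives

$$\tfrac23\le e^{n\varepsilon}\left(e^{-0.49d}+\delta/\varepsilon\right)\le1.1\,e^{n\varepsilon-0.49\mu}.$$

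Thus $n\varepsilon\ge0.49\mu-0.51\ge\mu/5$. ∎

*Proof of Lemma 4.1.* Keep $m'=\min\{m,\lfloor1/\alpha\rfloor\}$ examples from each user, and put $a=\alpha m'$. Then $\frac12\min\{1,\alpha m\}\le a\le1$. Let $v(g)$ be the number of users for whom $g$ mislabels a kept example. Output $g\in\mathcal C$ with probability proportional to $e^{-\varepsilon v(g)/2}$. One user changes $v$ by at most $1$, so this is $(\varepsilon,0)$-private.

A user counts against $g^\star$ with probability at most $a/8$. A user counts against any fixed $g\in B$ with probability at least $1-e^{-a}\ge a/2$. By Chernoff bounds, $v(g^\star)\le an/4$ and $v(g)\ge an/3$ for all $g\in B$, except with probability $|\mathcal C|e^{-an/36}$. In that case the output lies in $B$ with probability at most $|\mathcal C|e^{-\varepsilon an/24}$. Both quantities are at most $\beta/4$ when $C_2$ is large enough. ∎
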